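# ONE NEURON AT A TIME: LABEL-NOISE VARIANCE AND THE FINAL ASCENT AT FINITE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When labels are noisy, the test loss of a model can rise again at large widths. Xue, Whitecross and Mirzasoleiman traced this *final ascent* to the noise-dependent variance of random feature ridge regression. They computed that variance for isotropic Gaussian data, in a limit where the sample size $n$, the dimension $d$, the width $p$ and the ratio $n/d$ all diverge. We establish the mechanism without taking a limit. For Gaussian inputs with any covariance and any penalty, adding a neuron strictly increases the noise variance whenever $n\ge\min(p,d)+c_0$, where $c_0$ is an absolute constant. The conclusion fails when $n\le\min(p,d)-2$, so the threshold is sharp up to an additive constant. For an arbitrary training set, the conclusion holds when the training and test covariances have relative condition number below $17+12\sqrt2$. This number is optimal for rotation-invariant first layers. Finally, for well-conditioned data we show that the final ascent occurs at every positive noise level, and we locate its onset within $O(d)$ neurons.

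## 1 INTRODUCTION

Large networks are routinely trained on unreliable labels. Double descent (Belkin et al., 2019) suggests that extra width is eventually harmless, but Xue et al. (2022; 2024) found that label noise can make the loss curve turn upward at the end. Their main theorem gives a limiting formula for the noise variance of random feature regression. A plot of the formula increases with width, and this increase explains the ascent.

Their limit $n/d\to\infty$ removes the main difficulty. The training and test covariances then coincide, so the noise variance is the trace of an increasing function of the feature Gram matrix. At finite $n$ it is a *weighted* trace, and the function is not operator monotone. Xue et al. (2024, Table 1) observe numerically that the variance increases for $n/d\in\{1,2,4\}$ but need not increase for $n<d$, and they leave the explanation open. How many examples are needed before each new neuron makes the model more sensitive to noise? We show that

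*the noise variance grows with width, for every covariance and penalty, once the sample size exceeds the smaller of width and dimension by an absolute constant.*

We also treat non-Gaussian weights and arbitrary training inputs, and then turn to the total risk. The results have two implications for the choice of model size. First, above the threshold, noisier labels never call for a wider model. Second, lowering the noise-to-sample-size ratio postpones the final ascent but does not remove it.

## 2 RELATION TO PRIOR WORK

The risk of random feature regression and its decompositions are known in proportional limits (Mei & Montanari, 2019; Adlam & Pennington, 2020; Yang et al., 2020; Bach, 2023; Atanasov et al., 2024). Non-asymptotic approximations are given by Cheng & Montanari (2022) for ridge regression and by Defilippis et al. (2024) for random features. Kim (2026) gives large-width expansions for a fixed design. These results estimate the value of the risk. Their error bounds do not determine the sign of a one-neuron difference uniformly over widths, penalties and covariances. The monotonicity theorems of Lin & Dobriban (2021) and Simon et al. (2023) likewise concern limiting or approximate formulas.

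The closest finite-size results are those of Chen et al. (2021) and Nakkiran et al. (2021). The former show that the *ridgeless* variance is nondecreasing below the interpolation threshold, using nested constraint sets that have no counterpart at positive penalty. The latter show that the *optimally tuned* risk is nonincreasing in width for isotropic inputs and orthonormal projections. To our knowledge, no finite-size theorem covers an arbitrary fixed penalty and covariance.

Our tools are classical: the leave-one-out identity behind cross-validation (Golub et al., 1979), Schur complements as used in random matrix theory (Bai & Silverstein, 2010), size-biasing of chi-square variables, and Chebyshev's sum inequality. The new step is Lemma 8, whose errors are small relative to the one-neuron difference itself.

## 3 FINITE-SIZE ANALYSIS OF RANDOM FEATURE REGRESSION

Let $X\in\mathbb R^{d\times n}$ hold the training inputs, with labels $y=X^\top\theta+\epsilon$, where $\theta\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. The test input $x$ has $\mathbb E xx^\top=\Sigma\succ0$. The first layer $W\in\mathbb R^{p\times d}$ is random, and $X,x,\theta,\epsilon,W$ are independent. Fitting the second layer by ridge regression with penalty $\lambda>0$ gives the prediction $x^\top Ay$, where

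$$A=W^\top(WXX^\top W^\top+\lambda I)^{-1}WX=W^\top WX(X^\top W^\top WX+\lambda I)^{-1}.$$

The risk splits as

$$\mathbf{Risk}_p=\mathbb E(x^\top Ay-x^\top\theta)^2=\mathbf{Risk}^{\rm clean}_p+\sigma^2V_p,\qquad V_p:=\mathbb E\|A^\top x\|^2. \tag{1}$$

The first term does not depend on $\sigma$. The second is the **Variance**$_{\rm noise}$ of Xue et al., who take $\Sigma=I/d$.

To compare widths, we draw a first layer with $p+1$ rows, almost surely nonzero, and delete its last row. We call the layer

- *standard* if its entries are i.i.d. $\mathcal N(0,1/d)$;
- *rotation-invariant* if $OW$ has the law of $W$ for every orthogonal $O$;
- *exchangeable* if this holds for permutation matrices $O$.

Rotation-invariant layers include i.i.d. centered Gaussian rows with any covariance, Haar projections, and deep linear stacks ending in an independent Gaussian layer. Exchangeable layers include all i.i.d. rows, however sparse or heavy-tailed.

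### 3.1 THE SAMPLE SIZE THRESHOLD FOR ASCENDING VARIANCE

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let the training and test inputs be i.i.d. $\mathcal N(0,\Sigma)$, for any $\Sigma\succ0$.*

*(a) If $W$ is rotation-invariant and $n\ge\min(p,d)+c_0$, then $V_{p+1}>V_p$ for every $\lambda>0$.*

*(b) If $W$ is exchangeable and $n\ge3\min(p,d)+c_0$, then $V_{p+1}>V_p$ for every $\lambda>0$.*

*(c) If $W$ is standard and $n\le\min(p,d)-2$, then $V_{p+1}<V_p$ for all sufficiently small $\lambda>0$.*

The proof occupies Appendices A.1–A.4. Part (c) is a classical inverse-Wishart calculation, included to show that (a) is sharp up to $c_0$.

For standard layers and $n\ge d+c_0$, the entire sequence $V_0,V_1,V_2,\dots$ is strictly increasing. Passing to the limit recovers the monotonicity of the formula in Theorem 1 of Xue et al., and gives monotonicity in every proportional limit with $\lim n/d>1$.

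### 3.2 INCORPORATING ARBITRARY TRAINING DATA

We now fix $X$ of rank $d$, so that $V_p$ averages over $W$ and $x$ only. Let $\operatorname{cond}(X,\Sigma)$ be the ratio of the largest to the smallest eigenvalue of $(XX^\top)^{-1}\Sigma$.

**Theorem 2.** *If $W$ is rotation-invariant and $\operatorname{cond}(X,\Sigma)<17+12\sqrt2\approx33.97$, then $V_{p+1}>V_p$ for every $p\ge0$ and $\lambda>0$. For every $c>17+12\sqrt2$, there is an instance with rotation-invariant $W$, $\operatorname{cond}(X,\Sigma)=c$ and $V_{p+1}<V_p$.*

See Appendix A.5 for the proof. The inputs here may be dependent, may be outputs of a frozen nonlinear network, and need not follow the test distribution.

For example, let $X=\Sigma^{1/2}Z$, where $Z$ is a corner of an infinite i.i.d. array with mean zero, unit variance and finite fourth moment. If $d/n\to t\in(0,1)$, the extreme eigenvalues of $ZZ^\top/n$ converge almost surely to $(1\pm\sqrt t)^2$ (Bai & Yin, 1993). The ratio of these limits is below $17+12\sqrt2$ exactly when $t<1/2$. Thus, if $\lim n/d>2$, almost surely every large enough training set has increasing noise variance at all widths and penalties simultaneously.

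## 4 EFFECT OF NOISE AND SAMPLE SIZE ON THE FINAL ASCENT

Let $X$ be fixed or random. Let $\Lambda\ge1$ be the smallest number such that the spectra of $d\Sigma$ and $\frac dnXX^\top$ lie in $[1/\Lambda,\Lambda]$, and put $K=\mathbb E\Lambda^8$.

**Theorem 3.** *There is an absolute constant $c_1$ with the following property. Let $W$ be standard, $K<\infty$, $\sigma>0$ and $p_*=d\lambda/\sigma^2$. If $p\ge c_1K^2d$ and $|p-p_*|\ge c_1K^2d$, then*

$$\operatorname{sign}(\mathbf{Risk}_{p+1}-\mathbf{Risk}_p)=\operatorname{sign}(p-p_*).$$

*In particular, there is a smallest width $p_\uparrow$ from which the risk is strictly increasing, and $|p_\uparrow-p_*|\le3c_1K^2d$. For i.i.d. $\mathcal N(0,\Sigma)$ inputs, $K$ is finite when $n\ge d+16$, and is bounded by an absolute constant when $\Sigma=I/d$ and $n\ge2d+20$.*

The proof is in Appendix A.6. At width $p_*$, the effective penalty $d\lambda/p$ equals the classical Bayes-optimal ridge penalty $\sigma^2$.

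In the scaling $\lambda=\frac nd\lambda_0$, $\sigma^2=\frac nd\kappa$ of Xue et al., the theorem gives

$$p_\uparrow/d=\lambda_0/\kappa+O(1),$$

uniformly in $\lambda_0$ and $\kappa>0$. Xue et al. (2022, Section 5) discuss whether more data eliminates the ascent or only shifts it, and read their formula as supporting elimination. Theorem 3 shows that in their regression model it is shifted.

**Corollary 4.** *For Gaussian inputs, standard $W$, fixed $\lambda$ and $n\ge d+c_0$, an optimal width exists at every $\sigma>0$. If $p_1,p_2$ are optimal at noise levels $\sigma_1<\sigma_2$, then $p_2\le p_1$.*

*Proof.* We may take $c_0\ge16$, so existence follows from Theorem 3. As usual in monotone comparative statics (Topkis, 1978), add the two optimality inequalities. By (1), this gives $(\sigma_2^2-\sigma_1^2)(V_{p_2}-V_{p_1})\le0$. Now apply Theorem 1(a). □

## 5 CONCLUSION

The growth of noise variance with width is an exact finite-size phenomenon. We determined its sample size threshold for Gaussian inputs up to an additive constant, gave a sharp conditioning criterion for arbitrary inputs, and located the onset of the final ascent. We have not computed $c_0$, and the exact threshold within the remaining window is open. The constant in Theorem 2 may be improvable for standard layers. Our results require a frozen, linear last hidden layer, and extending them to trained features would need further ideas.

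## A THEORETICAL RESULTS

**Notations:** $C$ denotes an absolute constant that may change between occurrences and never depends on $c_0$ or $c_1$. We write $P=p+1$. Chebyshev's sum inequality states that
$$\sum w_i\sum w_is_it_i\ge\sum w_is_i\sum w_it_i$$
for weights $w_i\ge0$ and similarly ordered sequences $s,t$. It reverses for oppositely ordered sequences. Except in the proofs of Theorem 1(c) and Theorem 3, we replace $W$ by $W/\sqrt\lambda$ and assume $\lambda=1$.

### A.1 REMOVING ONE NEURON

The predictor depends on $W$ only through $W^\top W$. We may therefore represent the narrower network by $W^\top(I-vv^\top)W$, with $v\in\mathbb R^P$ independent of everything else. For rotation-invariant layers $v$ is uniform on the unit sphere. For exchangeable layers it is a uniformly chosen coordinate vector.

Let $F\in\mathbb R^{N\times P}$ have rank $k\ge1$ and nonzero squared singular values $m_1,\dots,m_k$. Set $m_i=0$ for $i>k$, and define

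$$r_i=\frac1{1+m_i},\quad l_i=1-r_i,\quad R=(I+FF^\top)^{-1},\quad L=I-R,$$
$$R_-=(I+F(I-vv^\top)F^\top)^{-1}.$$

Coordinates below refer to the left and right singular bases of $F$. Put

$$\nu=\sum_{i\le P}r_iv_i^2,\qquad\pi_i=\frac{r_iv_i^2}{\nu},\qquad\mu_1=\sum_i\pi_il_i,\qquad\mu_2=\sum_i\pi_il_i^2.$$

Since $\pi$ is a probability vector, $\mu_1\le1$ and $\mu_1^2\le\mu_2$.

**Lemma 5.** *We have $R_-=R+\delta\delta^\top$, where $\delta_i=v_i\sqrt{r_il_i/\nu}$ for $i\le k$ and $\delta_i=0$ otherwise. In particular, $\|\delta\|^2=\mu_1$ and $\delta^\top L\delta=\mu_2$.*

*Proof.* The Sherman–Morrison formula gives the identity with $\delta=RFv/(1-v^\top F^\top RFv)^{1/2}$. Here $(RFv)_i=\sqrt{r_il_i}\,v_i$ and $1-v^\top F^\top RFv=\nu$. □

### A.2 AVERAGING OVER THE TEST INPUT

**Lemma 6.** *Let $u$ be a standard Gaussian vector, $r_i\in(0,1]$, $\alpha=\sum r_iu_i^2$ and $a=\sum r_i$. Let $\chi$ be an independent $\chi^2_2$ variable. For measurable $\varphi\ge0$,*

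$$\mathbb E\,u_i^2\varphi(\alpha)=\mathbb E\,\varphi(\alpha+r_i\chi).\tag{2}$$

*For positive integers $q$ with $2q<a$,*

$$\frac1{(a+2)^q}\le\mathbb E\frac{u_i^2}{\alpha^q}\le\frac1{(a-2q)^q},\qquad\mathbb E\frac{u_i^2u_j^2}{\alpha^q}\le\frac{1+2\cdot\mathbf 1_{i=j}}{(a-2q)^q}.\tag{3}$$

*Proof.* Multiplying the $\chi^2_m$ density by its argument gives $m$ times the $\chi^2_{m+2}$ density. This proves (2), and Jensen's inequality then gives the lower bound in (3).

Applying the density identity once or twice reduces the upper bounds to $\mathbb E\alpha^{-q}\le(a-2q)^{-q}$. The dimension is at least $a>2q$, so Gaussian integration by parts is valid and yields

$$\mathbb E\alpha^{1-q}=a\,\mathbb E\alpha^{-q}-2q\,\mathbb E\Big[\alpha^{-q-1}\sum r_i^2u_i^2\Big]\ge(a-2q)\,\mathbb E\alpha^{-q}.$$

Induction on $q$ finishes the proof. □

For Theorem 1(a,b), condition on $W$ and let $k$ be its rank. Take $N=n+1$ and $F=[x,X]^\top W^\top$. Put $g=N-k$. In both parts $g\ge c_0$, and we take $c_0\ge100$. Almost surely $F$ has rank $k$. Define

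$$\rho=\sum_{i\le k}r_i,\qquad a=\sum_{i\le N}r_i=g+\rho,\qquad b=\sum_{i\le P}r_i=P-k+\rho,$$
$$U=\sum_i r_il_i,\qquad Y=\sum_i r_il_i^2.$$

The definitions and the Cauchy–Schwarz inequality give

$$0<Y\le U\le\rho\le\min(a,b),\qquad U^2\le\rho Y.\tag{4}$$

Let $\Delta$ be the difference $V_{p+1}-V_p$ conditional on $W$, averaged over the inputs and $v$. It suffices to show that $\Delta>0$.

**Lemma 7.** *We have $\Delta\ge(N-2)\,\mathbb E[Q/a^2]$, where, for an absolute constant $C_0$,*

$$Q=2\mu_2-\mu_1^2-\frac{2\mu_1U}a-\frac{C_0}a\Big(\mu_2+\frac{\mu_1U}a\Big).$$

*Proof.* Let $h_R(u)=u^\top R^2u/(u^\top Ru)^2$. Block inversion shows that, in the original coordinates, $Re_1$ is proportional to $(1,-A^\top x)$. Hence $1+\|A^\top x\|^2=h_R(e_1)$. The same holds for the narrower network with $R_-$ in place of $R$.

The law of $F$ is invariant under left rotations, and $h_R$ is homogeneous of degree $-2$. An independent $u\sim\mathcal N(0,I_N)$ has $\mathbb E\|u\|^{-2}=1/(N-2)$. Therefore

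$$\Delta=(N-2)\,\mathbb E[h_R(u)-h_{R_-}(u)].$$

Both terms are integrable, since they are at most $1/(u^\top Ru)$.

Write $\alpha=u^\top Ru$, $\zeta=u^\top RLu$, $\xi=u^\top\delta$ and $\eta=u^\top L\delta$. Then $u^\top R^2u=\alpha-\zeta\ge0$. By Lemma 5,

$$u^\top R_-u=\alpha+\xi^2,\qquad u^\top R_-^2u=\alpha-\zeta+2\xi^2-2\xi\eta+\mu_1\xi^2.$$

Consequently,

$$h_R-h_{R_-}=\frac{2\xi\eta-\mu_1\xi^2-2\xi^2\zeta/\alpha+(\alpha-\zeta)\xi^4/\alpha^2}{(\alpha+\xi^2)^2}\ge\frac{2\xi\eta-\mu_1\xi^2}{\alpha^2}-\frac{2\xi^2\zeta+4|\xi|^3|\eta|}{\alpha^3}.$$

Now average over $u$. Monomials that are odd in a coordinate contribute zero, so (3) gives

$$\mathbb E_u\frac{\xi\eta}{\alpha^2}\ge\frac{\mu_2}{(a+2)^2},\qquad\mathbb E_u\frac{\xi^2}{\alpha^2}\le\frac{\mu_1}{(a-4)^2},\qquad\mathbb E_u\frac{\xi^2\zeta}{\alpha^3}\le\frac{\mu_1U+2\mu_2}{(a-6)^3}.$$

It also gives $\mathbb E_u[(u^\top w)^4/\alpha^3]\le3\|w\|^4/(a-6)^3$ for any fixed $w$. By Hölder's inequality,

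$$\mathbb E_u\frac{|\xi|^3|\eta|}{\alpha^3}\le\frac{3\|\delta\|^3\|L\delta\|}{(a-6)^3}\le\frac{3\mu_2}{(a-6)^3},$$

where we used $\|\delta\|^3\le\mu_1\le\sqrt{\mu_2}$ and $\|L\delta\|\le\sqrt{\mu_2}$. Since $a\ge100$ and $\mu_1^2\le\mu_2$, these bounds prove the lemma. □

### A.3 TWO INEQUALITIES FOR THE SPECTRUM

So far we have used only the rotation invariance of $F$. Reaching the sharp threshold requires information about its singular values. Define

$$G_1=(a-U)\Big(Y-\frac{U^2}\rho\Big)-U(U-Y),\qquad G_2=(a-U)\rho-aU.$$

Let $\psi$ equal $0$ on $[0,1/8]$, equal $1$ on $[1/4,1]$, and be linear in between. Regarding $a$ and $b$ as functions of $\rho>0$, set

$$\omega=\frac1{a^3b},\qquad\phi_1=\psi(\rho/a)\Big(2-\frac g{4a}\Big)\omega,\qquad\phi_2=\frac{2\psi(\rho/a)\,\omega}{\rho(a+\rho)}.$$

On the support of $\phi_1$ and $\phi_2$ we have $b\ge\rho\ge a/8$. Hence they are bounded, nonnegative Lipschitz functions of $\rho$, and almost everywhere

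$$\phi_1+a\Big|\frac{d\phi_1}{d\rho}\Big|\le C\omega,\qquad\phi_2+a\Big|\frac{d\phi_2}{d\rho}\Big|\le\frac{C\omega}{a^2}.\tag{5}$$

Both right-hand sides decrease with $\rho$.

**Lemma 8.** *$\mathbb E[\phi_1G_1]\ge-C\,\mathbb E[\omega Y]$ and $\mathbb E[\phi_2U^2G_2]\ge-C\,\mathbb E[\omega Y]$.*

*Proof.* **Step 1: leaving out a column.** We can write $FF^\top=\sum_{j\le k}s_jz_jz_j^\top$, where the $s_j$ are the nonzero eigenvalues of $W\Sigma W^\top$ and the $z_j$ are i.i.d. $\mathcal N(0,I_N)$. Let $\tilde F$ have columns $\sqrt{s_j}z_j$, and put $\tilde R=(I_k+\tilde F^\top\tilde F)^{-1}$ and $\tilde L=I-\tilde R$. The diagonal entries

$$\rho_j=\tilde R_{jj},\qquad U_j=(\tilde R\tilde L)_{jj},\qquad Y_j=(\tilde R\tilde L^2)_{jj}$$

sum to $\rho$, $U$ and $Y$. Set $\tau_j=U_j/\rho_j\in[0,1]$ and $H_j=Y_j-U_j^2/\rho_j$.

Fix $j$. Let $S'=\sum_{i\ne j}s_iz_iz_i^\top$, $R'=(I+S')^{-1}$ and $L'=I-R'$. The quantities

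$$a'=\operatorname{Tr}R',\qquad\rho'=a'-g,\qquad U'=\operatorname{Tr}R'L',\qquad Y'=\operatorname{Tr}R'L'^2$$

do not depend on $z_j$. By the Schur complement formula,

$$\frac1{[(I+t\tilde F^\top\tilde F)^{-1}]_{jj}}=1+t\,s_jz_j^\top(I+tS')^{-1}z_j.$$

Evaluating this identity and its first two derivatives at $t=1$ gives

$$\rho_j(1-\rho_j)=s_j\rho_j^2\,z_j^\top R'z_j,\qquad U_j=s_j\rho_j^2\,z_j^\top R'^2z_j,\qquad H_j=s_j\rho_j^2\,z_j^\top R'^2L'z_j.\tag{6}$$

In particular $H_j\ge0$. Together with the Cauchy–Schwarz inequality, this yields

$$\sum_j\rho_j\tau_j=U,\qquad\sum_jU_j\tau_j=\sum_j\rho_j\tau_j^2\le Y,\qquad\sum_jH_j\le Y-\frac{U^2}\rho.\tag{7}$$

The matrix $R'-R=s_j\rho_jR'z_jz_j^\top R'$ is positive semidefinite, with trace $\tau_j$ by (6). Thus the ordered eigenvalues of $R'$ exceed those of $R$ by nonnegative amounts summing to $\tau_j$. The functions $r(1-r)$ and $r(1-r)^2$ are 1-Lipschitz on $[0,1]$, so

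$$a'-a=\rho'-\rho=\tau_j,\qquad|U'-U|\le\tau_j,\qquad|Y'-Y|\le\tau_j.\tag{8}$$

**Step 2: two exact inequalities.** Let $\mathbb E_j$ average over $z_j$. Let $r_i'$ be the eigenvalues of $R'$, and put $l'_i=1-r'_i$. With $\chi$ an independent $\chi^2_2$ variable, define

$$\kappa_i=\mathbb E_{z_j,\chi}\ \frac{s_j}{\big(1+s_j(z_j^\top R'z_j+r_i'\chi)\big)^{2}}.$$

These numbers are ordered oppositely to $r_i'$ and similarly to $l'_i$. By (2) and (6),

$$\mathbb E_j[\rho_j(1-\rho_j)]=\sum_ir_i'\kappa_i,\qquad\mathbb E_jU_j=\sum_ir_i'^2\kappa_i,\qquad\mathbb E_jH_j=\sum_ir_i'^2l_i'\kappa_i.$$

Note that $\sum r_i'^2=a'-U'$ and $\sum r_i'^2l_i'=U'-Y'$. Chebyshev's inequality with weights $r_i'^2$ gives

$$\mathbb E_j[(a'-U')H_j-(U'-Y')U_j]\ge0.\tag{9}$$

With weights $r_i'$, and using $\rho_j(1-\rho_j)\le\rho_j$, it gives

$$\mathbb E_j[(a'-U')\rho_j-a'U_j]\ge0.\tag{10}$$

**Step 3: removing the primes.** Multiply (9) by $\phi_1(\rho')$, which is nonnegative and independent of $z_j$. Take expectations and sum over $j$. By (5) and (8),

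$$|\phi_1(\rho')(a'-U')-\phi_1(\rho)(a-U)|\le C\omega,$$
$$|\phi_1(\rho')(U'-Y')-\phi_1(\rho)(U-Y)|\le C\omega(\tau_j+U/a).$$

By (4) and (7), removing the primes changes the sum inside the expectation by at most

$$C\omega\sum_j\big(H_j+U_j\tau_j+U_jU/a\big)\le C\omega Y.$$

The unprimed sum is at most $\phi_1G_1$, by the last inequality in (7). This proves the first claim.

For the second, multiply (10) by $\phi_2(\rho')U'^2$. For either pair $(t,t')=(a,a')$ or $(a-U,a'-U')$, (5) and (8) give

$$|\phi_2(\rho')U'^2t'-\phi_2(\rho)U^2t|\le C\omega\Big(\frac{U\tau_j+\tau_j^2}a+\frac{U^2}{a^2}\Big).$$

Since $U_j\le\rho_j$, the total error is at most twice the sum over $j$ of $\rho_j$ times this bound. By (7) and (4), it is at most

$$C\omega\Big(\frac{U^2+Y}a+\frac{\rho U^2}{a^2}\Big)\le C\omega Y.$$

The unprimed sum equals $\phi_2U^2G_2$. □

### A.4 PROOF OF THEOREM 1

**Part (a).** We first bound $\mathbb E_vQ$ for fixed $F$. The weights $\pi_i$ are homogeneous of degree zero in $v$, so we may take $v$ to be standard Gaussian. Lemma 6 then applies with $(\nu,b)$ in place of $(\alpha,a)$.

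*Case $\rho\le a/4$.* By (2), the numbers $w_i=\mathbb E_v[v_i^2/\nu]=\mathbb E(\nu+r_i\chi)^{-1}$ are ordered similarly to $l_i$. By Jensen's inequality, $w_i\ge1/(b+2r_i)\ge1/(3b)$. Moreover,

$$\mathbb E_v\mu_1=\sum w_ir_il_i,\qquad\mathbb E_v\mu_2=\sum w_ir_il_i^2\ge\frac Y{3b}.$$

Chebyshev's inequality with weights $r_il_i$ gives $Y\,\mathbb E_v\mu_1\le U\,\mathbb E_v\mu_2$. Hence $U\,\mathbb E_v\mu_1\le\rho\,\mathbb E_v\mu_2$ by (4). Using $\mu_1^2\le\mu_2$ and taking $c_0\ge12C_0$, we obtain

$$\mathbb E_vQ\ge\Big(1-\frac{2\rho}a-\frac{2C_0}a\Big)\mathbb E_v\mu_2\ge\frac Y{9b}.\tag{11}$$

*Case $\rho\ge a/8$.* Now $b\ge a/8>12$, and (3) gives

$$\frac Y{b+2}\le\mathbb E_v\mu_2\le\frac Y{b-2},\qquad\mathbb E_v\mu_1\le\frac U{b-2},\qquad\mathbb E_v\mu_1^2\le\frac{U^2+2Y}{(b-4)^2}.$$

Together with (4), these bounds imply

$$b\,\mathbb E_vQ\ge2Y-\frac{U^2}\rho-\frac{2U^2}a-\frac{CY}a.$$

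Expanding the definitions gives $G_1=aY-U^2-(a-U)U^2/\rho$ and $G_2=a\rho-(a+\rho)U$. Since $g=a-\rho$, it follows that

$$2Y-\frac{U^2}\rho-\frac{2U^2}a=\frac{2G_1}a+\frac{2U^2G_2}{\rho a(a+\rho)}+\frac g{a+\rho}\cdot\frac{U^2}\rho.$$

Also $Y-G_1/a\le2U^2/\rho$ and $a+\rho\le2a$, so the last term is at least $\frac g{4a}(Y-G_1/a)$. Therefore

$$b\,\mathbb E_vQ\ge\Big(\frac g4-C\Big)\frac Ya+\Big(2-\frac g{4a}\Big)\frac{G_1}a+\frac{2U^2G_2}{\rho a(a+\rho)}.\tag{12}$$

*Combining the cases.* Weight the lower bound on $\mathbb E_vQ$ from (11) by $1-\psi(\rho/a)$, and the one from (12) by $\psi(\rho/a)$. Since $g\le a$, we get, for every value of $\rho$,

$$\frac{\mathbb E_vQ}{a^2}\ge\Big(\frac g9-C\Big)\omega Y+\phi_1G_1+\phi_2U^2G_2.$$

Lemmas 7 and 8 now give

$$\Delta\ge(N-2)\Big(\frac g9-C\Big)\,\mathbb E[\omega Y].$$

This is strictly positive once $c_0>9C$.

**Part (b).** Here $v$ is uniform over an orthonormal basis, so $\mathbb E_vv_i^2=1/P$ for each $i$. Put $q=\sum_{i\le k}v_i^2$ and $t=\sum_{i\le k}r_iv_i^2\le q$. Then

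$$\sum_{i\le k}\pi_i=\frac t{t+1-q}\le q.$$

The Cauchy–Schwarz inequality gives $\mu_1^2\le q\mu_2$, and then $(\mathbb E_v\mu_1)^2\le(k/P)\,\mathbb E_v\mu_2$. Since $\nu\le1$, we also have $\mathbb E_v\mu_1\ge U/P$. Thus $U\,\mathbb E_v\mu_1\le k\,\mathbb E_v\mu_2$, and

$$\mathbb E_vQ\ge\Big(1-\frac{2k+2C_0}a\Big)\mathbb E_v\mu_2.$$

Here we used $a\ge g\ge2k+c_0-2$, which follows from the hypothesis. The right-hand side is positive once $c_0>2C_0+2$, and Lemma 7 gives $\Delta>0$.

**Part (c).** As $\lambda\downarrow0$, $\|A^\top x\|^2$ increases to its ridgeless value. Write $x=Xc+x_\perp$ with $X^\top x_\perp=0$. Given $X$ and $x$, the vector $Wx_\perp$ is independent of $WX$. Monotone convergence and the mean of an inverse Wishart matrix give

$$\lim_{\lambda\downarrow0}V_p=\mathbb E\|c\|^2+\frac{\mathbb E[\|x_\perp\|^2\operatorname{Tr}(X^\top X)^{-1}]}{p-n-1}.$$

Since $d\ge n+2$ and $\Sigma\succ0$, we have $\mathbb E\operatorname{Tr}(X^\top X)^{-1}<\infty$. Both expectations are therefore finite, and the second is positive. The limit is strictly smaller at $p+1$ than at $p$. □

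### A.5 PROOF OF THEOREM 2

Apply Lemma 5 with $N=n$ and $F=X^\top W^\top$. Since $X^\top A=L$, we have $A=(XX^\top)^{-1}XL$. Hence

$$\operatorname{Tr}(A^\top\Sigma A)=\operatorname{Tr}(DL^2),\qquad D=X^\top(XX^\top)^{-1}\Sigma(XX^\top)^{-1}X.$$

Removing a neuron replaces $L$ by $L-\delta\delta^\top$, which lowers this trace by $2\delta^\top DL\delta-\mu_1\delta^\top D\delta$. Averaging over the signs of the coordinates of $v$ removes the off-diagonal terms, leaving

$$V_{p+1}-V_p=\mathbb E\sum_{i\le k}\pi_iD_{ii}\,l_i(2l_i-\mu_1).\tag{13}$$

The first $k$ left singular vectors lie in the range of $X^\top$. On that range $D$ has the eigenvalues of $(XX^\top)^{-1}\Sigma$. Because $(3+2\sqrt2)/(3-2\sqrt2)=17+12\sqrt2$, the hypothesis provides a $t>0$ with

$$3-2\sqrt2<t/D_{ii}<3+2\sqrt2\qquad(i\le k).$$

Equivalently, $(D_{ii}+t)^2<8tD_{ii}$. The quadratic form $2D_{ii}l^2-(D_{ii}+t)l\mu+t\mu^2$ is therefore positive definite. Since $\mu_1>0$ almost surely,

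$$D_{ii}\,l_i(2l_i-\mu_1)>t\mu_1(l_i-\mu_1)\qquad(i\le k).$$

For $i>k$ the right-hand side is negative. The sum in (13) thus exceeds $t\mu_1\sum_{i\le P}\pi_i(l_i-\mu_1)=0$.

For sharpness, take $n=d=P=2m$, $X=I$ and $\Sigma=\operatorname{diag}(I_m,cI_m)$. Let $W$ be a Haar orthogonal matrix times a diagonal matrix, chosen so that $l_i=\varepsilon x_+$ on the first block and $l_i=\varepsilon x_-$ on the second, where $x_\pm=1\pm1/\sqrt2$.

As $\varepsilon\to0$, $\pi_i\to v_i^2$. As $m\to\infty$ afterwards, the mass of each block tends to $1/2$ in probability, so $\mu_1/\varepsilon\to1$. By bounded convergence, (13) divided by $\varepsilon^2$ tends to

$$\frac{x_+(2x_+-1)+c\,x_-(2x_--1)}2=\frac{(\sqrt2+1)^2-c(\sqrt2-1)^2}{2\sqrt2}.$$

This is negative when $c>17+12\sqrt2$. □

### A.6 PROOF OF THEOREM 3

We use two published bounds for a $d\times m$ standard Gaussian matrix with $m\ge d+4$.

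- For $t\ge0$, all its singular values lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).
- For $t\ge1$, its smallest singular value is at most $(m-d+1)/(et\sqrt m)$ with probability at most $t^{-(m-d+1)}$ (Halko et al., 2011, Proposition 10.4).

Integrating these tails with $m=n$ proves the assertions about $K$.

Now let $W$ have $p\ge100d$ rows. Put $S=dW^\top W$ and $\Gamma=\max(1,\|S\|/p,\,p\|S^{-1}\|)$. With $m=p$, the same tails give

$$\mathbb E\Gamma^{12}\le C,\qquad\mathbb E\|S-pI\|^4\le C(pd)^2.\tag{14}$$

**An exact increment.** Let $T=d\lambda(XX^\top)^{-1}$, $J=(S+T)^{-1}$ and $\Xi=T\Sigma T$. Then $A=(I-TJ)(XX^\top)^{-1}X$. Averaging over $\theta$, $\epsilon$ and $x$ gives

$$p_*\mathbf{Risk}_p=\mathbb E\operatorname{Tr}\big[\Sigma T-2\Xi J+\Xi J(T+p_*I)J\big].$$

A new neuron adds $ww^\top$ to $S$, with $w\sim\mathcal N(0,I_d)$ independent of $S$ and $X$. This replaces $J$ by $J-qq^\top$, where $q=Jw/\sqrt{1+w^\top Jw}$. Using $I-JT=JS$, we obtain

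$$p_*(\mathbf{Risk}_{p+1}-\mathbf{Risk}_p)=\mathbb E\big[2q^\top\Xi J(S-p_*I)q+(q^\top\Xi q)\,q^\top(T+p_*I)q\big].\tag{15}$$

**Estimating the increment.** Put $\tau=d^2\lambda/n$, $M=\tau^2/(p+\tau)^3$ and $\mathcal E=Md(1+p_*/p)$. Then

$$\|T\|\le\Lambda\tau,\quad\|\Xi\|\le\frac{\Lambda^3\tau^2}d,\quad\|J\|\le\frac{\Lambda\Gamma}{p+\tau},\quad\|S-p_*I\|\le\Gamma(p+p_*).$$

The last two bounds also hold, with the same $\Gamma$, along the segment from $pI$ to $S$.

Since $\mathbb E\|w\|^4\le3d^2$, the second term of (15) has $w$-average at most

$$3d^2\|\Xi\|\|J\|^4(\Lambda\tau+p_*)\le C\Lambda^8\Gamma^4\mathcal E.$$

Replacing $q$ by $Jw$ in the first term changes its $w$-average by at most

$$6d^2\|\Xi\|\|J\|^4\|S-p_*I\|\le C\Lambda^7\Gamma^5\mathcal E.$$

After this replacement the average is $2\Psi(S)$, where $\Psi(S)=\operatorname{Tr}[\Xi J(S-p_*I)J^2]$.

Expand $\Psi$ around $pI$. The linear term has mean zero, because $\mathbb ES=pI$ and $S$ is independent of $X$. The derivative of $J$ in a direction $H$ is $-JHJ$, so the second-order remainder is at most

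$$Cd\,\|\Xi\|\,\|S-pI\|^2\Big[\frac{(\Lambda\Gamma)^4}{(p+\tau)^4}+\frac{(\Lambda\Gamma)^5\,\Gamma(p+p_*)}{(p+\tau)^5}\Big]\le C\Lambda^8\Gamma^6\,\frac{\|S-pI\|^2}{pd}\,\mathcal E.$$

By (14), the Cauchy–Schwarz inequality and the independence of $\Lambda$ and $S$,

$$\big|p_*(\mathbf{Risk}_{p+1}-\mathbf{Risk}_p)-2(p-p_*)\bar M\big|\le C_1K\mathcal E,\tag{16}$$

where $C_1$ is absolute and

$$\bar M=\mathbb E\operatorname{Tr}[\Xi(pI+T)^{-3}]\ge M\,\mathbb E\Lambda^{-6}\ge M/K.$$

**The sign.** Let $c_1=\max(100,2C_1)$ and $h=c_1K^2d$. If $p\ge h$ and $|p-p_*|\ge h$, then

$$d\Big(1+\frac{p_*}p\Big)\le2d+\frac dp|p-p_*|\le\frac{3|p-p_*|}{c_1K^2}.$$

The error in (16) is therefore smaller than $2|p-p_*|\bar M$, which proves the sign statement.

It follows that $p_\uparrow\le p_*+h+1$. If $p_*\ge2h+1$, the risk decreases at an integer in $[p_*-h-1,\,p_*-h]$, so $p_\uparrow>p_*-h-1$. Otherwise $p_\uparrow\ge0>p_*-2h-1$. In both cases $|p_\uparrow-p_*|\le3h$. □
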